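# Small cut pools can force doubly exponentially many rounds of disjunctive cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of cuts stored by a cutting-plane method affects the number of rounds needed to approximate the epigraph of a function of $n$ binary variables. The method derives valid cuts in the space of the epigraph, using arbitrary convex disjunctions on the binary variables with a total of $m$ terms per round. It keeps $s$ cuts between rounds. We consider a function, given by a linear program with $O(n)$ rows, for which $n$ stored cuts close the integrality gap in $2^n$ rounds. For $2\le s\le n^{1/7}$ and $5n\le m\le 2^{0.99n}$, we prove that the least number $T$ of rounds that closes half of its gap satisfies
$$\log_2\log_2 T=(1+o(1))\,\frac{n-\log_2 m}{s-1}.$$
The lower bound follows from a general theorem on functions with a large hiding set. The upper bound is attained by sparse tilting, and it extends to approximating any given valid inequality when the function is Lipschitz on a compact relaxation.

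**Keywords:** Disjunctive cuts · Epigraph · Cut management · Tilting · Time–space trade-offs

## 1 Introduction

We ask what is lost by discarding cuts when approximating the set
$$E=\{(\theta,x)\in\mathbb R\times X:\theta\ge Q(x)\},\qquad X\subseteq\{0,1\}^n. \tag{1}$$
Sets of this form make up the master problem when Benders decomposition is applied to a mixed-integer linear program (MILP) with a binary first stage. The Benders relaxation can be strengthened by disjunctive cuts [2], including lift-and-project cuts [3], split cuts [8] and cuts from disjunctions with many terms [16].

Because the master problem is solved repeatedly, its cuts should be both sparse and few [12]. Chen and Luedtke [6] addressed sparsity. They showed that a cut supported on a set $I$ of binary variables can be separated with one subproblem for each of $2^{|I|}$ terms. They also introduced *$I$-sparse tilting*, which uses such subproblems to change the coefficients in $I$ of a given inequality. They observed that tilting can be iterated and suggested studying it further. Iterated tilting is a cutting-plane method that remembers a single cut. This raises the question of how much such a method can achieve, and whether more terms can make up for fewer stored cuts.

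For proving that a pure binary system is infeasible, little memory is needed. Galesi, Pudlák and Thapen [14] showed that five inequalities always suffice, by passing through the binary points in lexicographic order. Length–space trade-offs for cutting planes have been proved using communication complexity [10], but the lengths they force are at most exponential. Doubly exponential lengths are known for tree-like resolution of restricted width [17], and memory–query trade-offs are known for continuous feasibility problems [19]. To our knowledge, no earlier result shows that limiting the number of stored cuts forces more than exponentially many cuts in a mixed-binary program.

We show that the single continuous variable in (1) has this effect. Our starting point is the midpoint, or hiding set, argument [11,15], which forces a branch-and-bound tree to have a separate leaf for each point of a set $U$. For fixed $s\ge2$, we prove that the same hypothesis forces $T$ rounds with
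$$\log T\ge\bigl(|U|/m\bigr)^{1/(s-1)}\,2^{-o(n)},$$
if $s$ cuts are stored, $m$ terms are used per round, and a constant fraction of the gap witnessed by $U$ is to be closed. The method may choose its disjunctions and discard cuts in any way, and its coefficients are unrestricted. The exponent $1/(s-1)$ is best possible. For example, when $m$ is polynomial, storing a third cut improves the worst case as much, to first order in $\log\log T$, as enumerating half of the variables in every round.

In §2 we define the model. In §3 we prove the lower bound, and in §4 we match it by sparse tilting. In §5 we apply the two bounds to specific functions, and §6 lists what remains open. All logarithms are to base 2, and $n\ge2$.

## 2 Disjunctive cuts with a bounded pool

As in [6], let $R(X)\subseteq[0,1]^n$ satisfy $R(X)\cap\{0,1\}^n=X$, and let $Q$ be defined on $R(X)$. We take $R(X)$ to be convex and consider minimizing $\theta$ over $E$. A linear first-stage cost can be absorbed into $Q$.

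We identify the inequality $\theta\ge\ell(x)$ with the affine function $\ell$ and call it a *cut*. For a finite set $L$ of cuts, let
$$Q_L(x)=\max\bigl(\{Q(x)\}\cup\{\ell(x):\ell\in L\}\bigr),\qquad \mathrm{LB}(L)=\inf_{x\in R(X)}Q_L(x).$$

**Definition 1.** A cut $\ell$ is *derived from $L$ with $p$ terms* if there are convex sets $G_1,\dots,G_p\subseteq\mathbb R^n$ covering $X$ such that $\ell\le Q_L$ on each $R(X)\cap G_i$.

**Definition 2.** An *$(s,m)$-derivation with $T\ge1$ rounds* is a sequence of pools $L_0=\emptyset,L_1,\dots,L_T$, each containing at most $s$ cuts. In round $t$, cuts are derived one at a time from $L_{t-1}$ and the earlier cuts of that round, with at most $m$ terms in total. The pool $L_t$ is then chosen from among the old and new cuts.

By induction, every derived cut is valid for $E$. A Benders cut uses one term, a split cut uses two, and a cut from a partial branch-and-bound tree uses one per leaf.

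An $I$-sparse tilting [6] changes the constant and the coefficients in $I$ of a cut. On each face $x_I=\chi$, the result must be implied either by the original cut or by the relaxation, which here includes the stored cuts. It therefore uses $2^{|I|}$ terms.

*Remark 1.* The model concerns cuts in $(\theta,x)$ that are valid for $E$. It excludes objective cutoffs, disjunctions on $\theta$, and cuts in additional variables. Valid inequalities in $x$ alone may be added free of charge without affecting our lower bound, whose proof uses only points of $\operatorname{conv}(X)$.

For a face $F$ of $[0,1]^n$, let $d_F(x)$ denote the $\ell_1$-distance from $x$ to $F$. This function is affine on the cube.

*Example 1.* Let $X=\{0,1\}^n$, $R(X)=[0,1]^n$ and
$$Q(x)=\min\Bigl\{y_0:\ y_0\ge0,\ \ y_0+2\sum_{i=1}^n y_i\ge1,\ \ y_i\le x_i,\ \ y_i\le1-x_i\ \ (i\in[n])\Bigr\}. \tag{2}$$
Equivalently, $Q(x)=\max\{0,\max_{v\in X}(1-2\|x-v\|_1)\}$. This is an epigraph version of the cropped cube [7,9]. Its relaxation bound is 0 and its optimal value is 1.

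If $F$ is a vertex, the cut $1-2d_F$ is derived with one term. For a larger face, it is derived with two terms from the cuts of two opposite facets of $F$. Depth-first search thus gives an $(n,2n+1)$-derivation of $\theta\ge1$ with $2^n$ rounds. This is the usual simulation of branch-and-bound by lift-and-project cuts; see [4].

## 3 A lower bound on the number of rounds

Call $U\subseteq X$ a *hiding set at level $z$* if $Q\bigl(\frac{u+v}2\bigr)\le z$ for all distinct $u,v\in U$.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $1\le s\le n^{1/4}$, $\Delta>0$ and $0<\delta\le1$. Let $U$ be a hiding set at level $z$ with $Q\le z+\Delta$ on $U$. If an $(s,m)$-derivation with $T$ rounds has $\mathrm{LB}(L_T)\ge z+\delta\Delta$, then*
$$|U|\le m\cdot2^{c_0s^3\sqrt n\log n}\cdot\log\frac2\delta\cdot\Bigl(\log\frac{2T}\delta\Bigr)^{s-1}.$$

The proof occupies this section. After shifting and scaling $\theta$, we may assume that $z=0$ and $\Delta=1$. Let
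$$f_t(x)=\max\{\ell(x):\ell\in L_t\cup\{0\}\}.$$
Then $f_0=0$, and $0\le f_t\le1$ on $U$. The hiding set hypothesis is used only in the following lemma.

**Lemma 1.** *For each $t$, at most $m$ points $v\in U$ have $f_t(v)>f_{t-1}(v)$. Moreover, $f_T(v)\ge\delta$ for all but at most one $v\in U$.*

*Proof.* Let $f$ be the maximum of 0 and the cuts available when $\ell$ is derived. Suppose that one term contains distinct $u,v\in U$ with $\ell>f$ at both. Their midpoint $x$ lies in the same term. Since $f$ is convex, $\ell(x)>f(x)\ge0\ge Q(x)$, contrary to Definition 1. Each term therefore accounts for an increase at no more than one point of $U$, and discarding cuts causes no increase.

At the midpoint of any two points of $U$, some cut of $L_T$ has value at least $\delta$. That cut has value at least $\delta$ at one of the two points. ∎

The idea of the proof is as follows. Suppose $f_t$ rises at a point $v$ while staying almost constant on a set that spans $v$ in a robust sense. Then some cut is occupied with holding that set in place, and it cannot be the cut that is maximal at $v$. We find many such points and repeat the argument among them. After $s$ repetitions, a single pool must contain $s+1$ cuts.

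### 3.1 Covering binary points by slabs

A *slab* is a set $\{x:|\varphi(x)|\le1\}$ with a specified affine function $\varphi$. Its *$c$-dilate* is $\{x:|\varphi(x)|\le c\}$. Fix the integers
$$k=s^2(s+1),\quad q=\lceil\sqrt n/s^2\rceil,\quad d=n+1,$$
$$C=d\,(2kd^k)^q,\quad \Gamma=C^s,\quad N=\lceil2d^{k+d/q}\rceil .$$
Since $s\le n^{1/4}$, we have $q\le2\sqrt n/s^2$, and hence
$$\log\Gamma+\log N=O(s^2\sqrt n\log n). \tag{3}$$

**Definition 3.** A set $Y$ *spans* a point $v$ if, whenever at most $k$ slabs cover $Y$, their $C$-dilates cover $v$. For a positive integer $w$, the set $Y$ *$w$-spans* $v$ if $Y\setminus Z$ spans $v$ whenever $|Z|<w$.

Both properties are preserved when $Y$ is enlarged. The empty set spans nothing, so a set that $w$-spans a point has at least $w$ elements.

Similar covering properties define coresets for projective clustering [13,18]. The size bounds given there are exponential in $n$ for slabs, whereas we need a subexponential bound.

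**Lemma 2.** *A sequence of distinct points of $\{0,1\}^n$ in which no point is $w$-spanned by its predecessors has length at most $wN$.*

*Proof.* First let $w=1$, and let $V$ be the set of points in the sequence. Identify $v$ with $(1,v)\in\mathbb Z^d$, so that affine functions become linear.

For a linearly independent set $B\subseteq V$, let $\operatorname{ind}(B)$ be the number of integer points in $\{\sum_{y\in B}\lambda_yy:0\le\lambda_y<1\}$. This number lies in $[1,d^d]$ and does not decrease when $B$ is enlarged. It equals the index in $\mathbb Z^d\cap\operatorname{lin}(B)$ of the lattice generated by $B$. Among bases of one subspace, it is therefore proportional to the volume of the parallelepiped. For nonempty $Y\subseteq V$, let $\mu(Y)$ be the largest value of $\operatorname{ind}(B)$ with $B\subseteq Y$. It is attained by a basis of $\operatorname{lin}(Y)$.

Choose a nonempty $W\subseteq V$ that maximizes $|W|^q/\mu(W)$. Comparing $W$ with $V$ gives
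$$|V|\le d^{d/q}|W|. \tag{4}$$

Let $Y\subseteq W$ satisfy $|Y|\ge|W|/(2kd^k)$, and let $v\in W\cap\operatorname{lin}(Y)$. Write $v=\sum_{y\in B}\lambda_yy$, where the basis $B\subseteq Y$ attains $\mu(Y)$. If $\lambda_y\ne0$, replacing $y$ by $v$ multiplies the index by $|\lambda_y|$. Hence
$$|\lambda_y|\le\mu(W)/\mu(Y)\le(|W|/|Y|)^q\le(2kd^k)^q.$$
It follows that the $C$-dilate of any slab containing $Y$ contains $v$.

Now take any $v\in W$. There are at most $k$ slabs that cover its predecessors and whose $C$-dilates miss $v$. Suppose one of these slabs contains at least $|W|/(2kd^k)$ predecessors of $v$ in $W$. By the previous paragraph, $v$ is not in their linear hull, so some affine function vanishes on them but not at $v$. Let $P_v$ be the product of these functions, one for each such slab. Then $P_v$ has degree at most $k$ and is nonzero at $v$. It is nonzero at no more than $|W|/(2d^k)$ predecessors of $v$ in $W$.

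Repeatedly select the last remaining $v\in W$, and remove it together with the predecessors at which $P_v\ne0$. The polynomials of the selected points have a triangular evaluation matrix with nonzero diagonal, so they are linearly independent (the triangular criterion of [1]). There are thus at most $\binom{n+k}k\le d^k$ selected points, and
$$|W|\le d^k\bigl(1+|W|/(2d^k)\bigr).$$
So $|W|\le2d^k$, and (4) gives $|V|\le N$.

For general $w$, each point $v$ has a set $Z_v$ of fewer than $w$ predecessors such that its other predecessors do not span it. Repeatedly select the last remaining $v$ and remove $\{v\}\cup Z_v$. The case $w=1$ applies to the selected points, and each selection removes at most $w$ points. ∎

### 3.2 Finding points that rise faster than a set that spans them

**Definition 4.** A *rising family with gain $\gamma\in(0,1]$* consists of a set $A\subseteq U$, an end time $\tau\le T$, and start times $0\le a_v<\tau$ for $v\in A$, such that
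$$f_t(v)>f_{a_v}(v)\quad(a_v<t\le\tau),\qquad f_\tau(v)\ge f_{a_v}(v)+\gamma .$$

The next proposition is the main step. The factor it loses in the size of the family is only linear in $\log(1/\gamma)$ and does not depend on $T$. Both facts are needed for the exponent $s-1$.

**Proposition 1.** *Let $(A,\tau,(a_v))$ be a rising family with gain $\gamma$, let $p\ge m$ be an integer, and put*
$$D=2\lceil n+\log(2/\gamma)\rceil,\qquad w=72s\Gamma Np.$$
*Suppose that $|A|\ge649\,s\Gamma N^4(D+1)\,p$. Then there are a set $S\subseteq A$ and a rising family $(A',\tau',(a'_v))$ with gain $\gamma/(8T)$ such that $A'\subseteq A$, $|A'|\ge p$, $\tau'\le\tau$, and the following hold for every $v\in A'$.*

1. *The set $S$ $w$-spans $v$, and $a_u\le a'_v$ for all $u\in S\cup\{v\}$.*
2. *For every $t$ with $a'_v<t\le\tau'$, there is a number $\rho$ with $0<\rho<f_t(v)-f_{a'_v}(v)$ such that fewer than $w/s$ points $u\in S$ have $|f_t(u)-f_{a'_v}(u)|>\rho/\Gamma$.*

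*Proof.* Put $h=3Np$ and $g=3wN^2$. Then $w=24s\Gamma h$ and $|A|>3gN(D+1)$.

*Step 1: blocks.* Order $A$ by nondecreasing start time. Beginning with empty blocks $B_0,B_1,\dots$, place each point in turn in the first block whose current members do not $3g$-span it. By Lemma 2, every block has at most $3gN$ points. Some point is therefore placed beyond $B_D$. That point is $3g$-spanned by $B_D$, so
$$|B_D|\ge3g\ge h. \tag{5}$$

Cut each block into at most $3N$ consecutive *pieces* of at most $g$ points. In each piece of $B_0$, repeatedly delete any point that is not $w$-spanned by the other remaining points of the piece. Lemma 2, applied to the deleted points in reverse order, shows that each piece loses at most $wN$ points. At most $g$ points are deleted in all, and they play no further role.

*Step 2: supports.* We give each remaining point $v$ a support $S(v)$ and a time $\sigma_v$.

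- If $v\in B_0$, then $S(v)$ is what remains of its piece, and $\sigma_v$ is the largest start time in the original piece.
- If $v\in B_i$ with $i\ge1$, then $S(v)$ is what remains of the original pieces of $B_{i-1}$ that lie entirely before $v$, and $\sigma_v=a_v$.

In both cases $S(v)$ $w$-spans $v$. In the first case this holds by construction. In the second, $S(v)$ is obtained by removing fewer than $2g$ points from a set that $3g$-spans $v$, and $w\le g$.

The points of one block have at most $3N$ different supports. Also,
$$a_v\le\sigma_v<\tau,\qquad a_u\le\sigma_u\le\sigma_v\quad(u\in S(v)). \tag{6}$$

*Step 3: a copy of $f$ that rises at a limited rate.* Put $\eta=\gamma/(8T)$ and $\rho_{-1,t}=0$. Let $y_t(v)=f_{\sigma_v}(v)$ for $t\le\sigma_v$. For $t=1,\dots,\tau$, define successively
$$e_{i,t}=\sum_{v\in B_i:\ \sigma_v<t}\max\{0,\ y_{t-1}(v)-f_t(v)\},$$
$$\rho_{i,t}=\eta+\frac{e_{i,t}}{8h}+\frac{\rho_{i-1,t}}2,$$
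$$y_t(v)=\min\{f_t(v),\ y_{t-1}(v)+\rho_{i,t}\}\qquad(v\in B_i,\ \sigma_v<t).$$
Thus $0\le y_t\le1$, and $e_{i,t}$ is the sum of the decreases of $y$ on $B_i$ in round $t$.

Say that $v$ *lags* at time $t$ if $t>\sigma_v$ and $y_t(v)<f_t(v)$. If $v$ lags at time $t$, or if $y(v)$ increases in round $t$, then either $v$ lagged at time $t-1$ or $f_t(v)>f_{t-1}(v)$. Suppose that fewer than $h$ points of $B_i$ lag at time $t-1$. Since $m\le h$, Lemma 1 then gives:

(a) fewer than $2h$ points of $B_i$ lag at time $t$;

(b) the increases of $y$ on $B_i$ in round $t$ sum to at most $2h\rho_{i,t}$.

*Step 4: at some time, some block has at least $h$ lagging points.* Suppose not. Then (b) holds for all $i$ and all $t\le\tau$. Let $\bar\rho_i=\sum_{t=1}^{\tau}\rho_{i,t}$.

For $v\in B_i$ with $i\ge1$, Definition 4 implies that $y_t(v)$ never falls below its initial value $f_{a_v}(v)$. The decreases on $B_i$ therefore total no more than the increases, so $\sum_te_{i,t}\le2h\bar\rho_i$. On $B_0$ we use $0\le y\le1$ instead, and obtain $\sum_te_{0,t}\le2h\bar\rho_0+2^n$. Hence
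$$\bar\rho_0\le\eta T+\frac{\bar\rho_0}4+\frac{2^n}{8h},\qquad \bar\rho_i\le\eta T+\frac{\bar\rho_i}4+\frac{\bar\rho_{i-1}}2\quad(i\ge1).$$
By induction, $\bar\rho_i\le4\eta T+(2/3)^i2^n$. The choices of $\eta$ and $D$ give $\bar\rho_D<\gamma$. So every $v\in B_D$ satisfies
$$y_\tau(v)\le f_{a_v}(v)+\bar\rho_D<f_\tau(v).$$
All of $B_D$ lags at time $\tau$, and by (5) this contradicts our supposition.

*Step 5: the new family.* Let $\tau'$ be the first time at which some block $B_i$ has at least $h$ lagging points. Then (a) and (b) hold in all blocks for all $t\le\tau'$. At least $h/(3N)=p$ of these lagging points have a common support $S$. Let $A'$ consist of them.

For $v\in A'$, let $a'_v$ be the last time $t\in[\sigma_v,\tau')$ with $y_t(v)=f_t(v)$. Property 1 follows from Step 2 and (6).

Fix $v\in A'$, write $a=a'_v$, and let $a<t\le\tau'$. Put $\rho=\sum_{t'=a+1}^t\rho_{i,t'}\ge\eta$. Since $v$ lags at times $a+1,\dots,t$,
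$$f_t(v)>y_t(v)=f_a(v)+\rho .$$
In particular, $A'$ is a rising family with gain $\eta$.

The set $S$ lies in a single block $B_j$ with $j\in\{i-1,i\}$. In a round $t'\le\tau'$, the absolute changes of $y$ on $B_j$ sum to at most
$$e_{j,t'}+2h\rho_{j,t'}\le10h\rho_{j,t'}\le20h\rho_{i,t'}.$$
Hence fewer than $20h\Gamma$ points $u\in S$ have $|y_t(u)-y_a(u)|>\rho/\Gamma$. By (a), fewer than $4h$ points of $S$ lag at time $a$ or at time $t$. By (6), $y=f$ at both times on the rest of $S$. The number of exceptions in property 2 is therefore less than $24h\Gamma=w/s$. ∎

### 3.3 Counting the cuts in one pool

Let $A_0=\{v\in U:f_T(v)\ge\delta\}$ and $\tau_0=T$. For $v\in A_0$, let $a^0_v$ be the last time $t$ with $f_t(v)=0$. This is a rising family with gain $\delta$, and $|A_0|\ge|U|-1$ by Lemma 1.

**Proposition 2.** *Starting from $A_0$, Proposition 1 cannot be applied $s$ times in succession.*

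*Proof.* Suppose it can. For $j=0,\dots,s-1$, let the application to $(A_j,\tau_j,(a^j_v))$ have parameter $w_j$ and produce $S_j$ and $(A_{j+1},\tau_{j+1},(a_v^{j+1}))$. We examine the pool at time $t=\tau_s$, which we write as $L_t=\{\ell_1,\dots,\ell_{s'}\}$ with $s'\le s$.

Call $v$ *active at level $j$* if $v\in A_j$ and $a^j_v<t$. Such a point is also active at all lower levels. In particular $f_t(v)>0$, so we can fix an *owner* $r\in[s']$ of $v$ with $\ell_r(v)=f_t(v)$. Every point of the nonempty set $A_s$ is active at level $s$. By property 1, it follows that every point of $S_j$ is active at level $j$.

Let $S_{j,r}$ be the set of points of $S_j$ with owner $r$. A *$(j,r)$-cover* is a family of at most $s+1$ slabs that misses fewer than $w_j/s$ points of $S_{j,r}$. Let $Z_{j,r}(c)$ be the set of points that are covered by the $c$-dilates of every $(j,r)$-cover. This set grows with $c$.

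*Claim 1. If $v$ is active at level $j+1$ and has owner $r$, then $v\notin Z_{j,r}(\Gamma)$.*

Put $a=a_v^{j+1}$ and take $\rho$ from property 2. Consider the slabs
$$\{x:|\ell_r(x)-\ell(x)|\le\rho/\Gamma\},\qquad \ell\in L_a\cup\{0\}.$$
They cover every $u\in S_{j,r}$ with $|f_t(u)-f_a(u)|\le\rho/\Gamma$, so they form a $(j,r)$-cover. For each such $\ell$ we have $\ell_r(v)-\ell(v)\ge f_t(v)-f_a(v)>\rho$. Their $\Gamma$-dilates therefore miss $v$, which proves the claim.

For $v$ active at level $j\le s$, define
$$J_j(v)=\{r\in[s']:v\in Z_{i,r}(C^j)\text{ for some }i<j\}.$$
Since $C^j\le\Gamma$, Claim 1 shows that $J_j(v)$ does not contain the owner of $v$.

*Claim 2. If $v$ is active at level $j$, then $|J_j(v)|\ge j$.*

This is trivial for $j=0$. Assume it for some $j<s$, and suppose that $v$ is active at level $j+1$ with $|J_{j+1}(v)|\le j$. For each $r\notin J_{j+1}(v)$ and each $i\le j$, choose an $(i,r)$-cover whose $C^{j+1}$-dilates miss $v$. Let $\mathcal F$ consist of the $C^j$-dilates of all the chosen slabs. Then $|\mathcal F|\le s^2(s+1)=k$.

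Let $u\in S_j$. The set $J_j(u)$ and the owner of $u$ together give at least $j+1$ indices, so one of them, say $r$, lies outside $J_{j+1}(v)$.

- If $r\in J_j(u)$, then $u\in Z_{i,r}(C^j)$ for some $i<j$, and $\mathcal F$ covers $u$.
- If $r$ is the owner of $u$, then $\mathcal F$ covers $u$ unless it is one of the fewer than $w_j/s$ points missed by the chosen $(j,r)$-cover.

Thus $\mathcal F$ misses fewer than $w_j$ points of $S_j$. Since $S_j$ $w_j$-spans $v$, the $C$-dilates of $\mathcal F$ cover $v$. This contradicts the choice of the covers and proves the claim.

For $v\in A_s$, the set $J_s(v)$ and the owner of $v$ now give $s+1$ distinct indices in $[s']$, which is impossible. ∎

*Proof of Theorem 1.* For $0\le j<s$, put
$$\gamma_j=\delta/(8T)^j,\qquad D_j=2\lceil n+\log(2/\gamma_j)\rceil,\qquad \Theta_j=649\,s\Gamma N^4(D_j+1).$$
If $|A_0|\ge m\prod_j\Theta_j$, then Proposition 1 can be applied $s$ times, with $p=m\prod_{i>j}\Theta_i$ in application $j$. Proposition 2 excludes this, so $|U|\le m\prod_j\Theta_j$.

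We have $D_0+1=O(n\log(2/\delta))$, and $D_j+1=O(ns\log(2T/\delta))$ for $j\ge1$. The theorem now follows from (3). ∎

## 4 A matching construction by $I$-sparse tilting

We next show that the simplest disjunctions attain the bound of Theorem 1. Suppose that a target cut $\ell^*$ and a number $M>0$ satisfy
$$Q(x)\ge\ell^*(x)-M\|x-v\|_1\qquad\text{for all }x\in R(X),\ v\in\{0,1\}^n. \tag{7}$$
Such an $M$ exists whenever $\ell^*$ is valid for $E$, $R(X)$ is compact and $Q$ is Lipschitz. For $v\in X$, this follows from validity and the Lipschitz property. For $v\notin X$, it follows because $v$ has positive distance from $R(X)$.

**Theorem 2.** *Assume (7). Let $s\ge2$ and $0\le K<n$ be integers, let $0<\varepsilon\le1/2$, and put $b=\lceil(n-K)/(s-1)\rceil$. There is an $(s,2^K+4n)$-derivation of a cut $\ell\ge\ell^*-\varepsilon M$ with*
$$T\le2^{n-K+1}\bigl(n\,2^{\,b+2^b}\bigr)^{s-1}\log(n/\varepsilon)$$
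*rounds. Each of its cuts is either implied by the current relaxation or an $I$-sparse tilting of the preceding cut with $|I|\in\{1,K\}$.*

The proof combines the lexicographic sweep of [14] with a merging schedule of the kind used by Bentley and Saxe [5]. To remain valid for an epigraph, the sweeping cut halves its slope at each step.

*Proof.* Subtract $\ell^*$ and divide by $M$, so that $Q(x)\ge-\|x-v\|_1\ge-n$ for all binary $v$. Put $\lambda=2^{-b-2^b}/n$. Split the first $n-K$ variables into $p\le s-1$ nonempty groups of size at most $b$, and let $I$ index the last $K$ variables.

We describe a *pass* of $2^{n-K}$ rounds that turns a constant cut $-\beta$, with $0<\beta\le n$, into the constant cut $-(1-\lambda^p)\beta$. The first pass starts from $\beta=n$, for which no stored cut is needed. Then $\lceil\lambda^{-p}\ln(n/\varepsilon)\rceil$ passes suffice, which gives the stated bound on $T$.

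During a pass, add $\beta$ to $Q$ and to all cuts. The constant cut becomes 0, and $Q(x)\ge\beta-\|x-v\|_1$ for all binary $v$. A face of *depth $j$* is obtained by fixing the variables in the first $j$ groups. A cut *raises $F$ to height $\alpha$* if it is at least $\alpha-d_F$ on the cube.

*Faces of depth $p$.* Let $v$ be a vertex of such a face $F$. The cut $\beta-\|x-v\|_1$ is implied by the relaxation. One $I$-sparse tilting turns it into $\beta-d_F$, because on each face $x_I=\chi$ we have $d_F(x)=\|x-v'\|_1$ for some binary $v'$. If $K=0$, no tilting is needed.

*Merging.* Let $F$ have depth $j<p$, and call the variables of the next group $x_1,\dots,x_{b'}$. Put $\omega(x)=\sum_{i=1}^{b'}2^{b'-i}x_i$. For $0\le\kappa<2^{b'}$, let $F_\kappa$ be the subface of $F$ on which these variables are the binary digits of $\kappa$. Given $0<\alpha\le n$, define
$$\epsilon_\kappa=\frac{\alpha\,2^{-b-\kappa}}n,\qquad \pi_\kappa=\epsilon_\kappa(\kappa-\omega)-d_F\qquad(0\le\kappa\le2^{b'}).$$
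Suppose that we have the cut 0, a cut raising $F_\kappa$ to height $\alpha$, and, if $\kappa\ge1$, the cut $\pi_\kappa$. We derive $\pi_{\kappa+1}$ with $1+2b'$ terms.

Let $\chi_1,\dots,\chi_{b'}$ be the digits of $\kappa$, and put
$$\psi_i(x)=\sum_{i'\le i}|x_{i'}-\chi_{i'}|,\qquad \ell_i=\pi_{\kappa+1}-2\psi_i\qquad(0\le i\le b').$$
We have $|\omega-\kappa|\le2^b\psi_{b'}$, $\epsilon_{\kappa+1}2^b\le1$ and $\epsilon_{\kappa+1}\le\alpha$. Hence
$$\ell_{b'}\le\alpha-d_F-\psi_{b'}=\alpha-d_{F_\kappa},$$
and $\ell_{b'}$ is derived with one term.

For $i=b',\dots,1$, we obtain $\ell_{i-1}$ from $\ell_i$ by an $\{i\}$-sparse tilting. The two cuts agree on the facet $x_i=\chi_i$. On the opposite facet there are two cases.

- If $\chi_i=1$, then $\omega-\kappa\le2^b\psi_{i-1}-1$. So $\pi_{\kappa+1}-\pi_\kappa=\epsilon_{\kappa+1}(1+\omega-\kappa)\le\psi_{i-1}$, and $\ell_{i-1}\le\pi_\kappa$.
- If $\chi_i=0$, then $\omega-\kappa\ge1-2^b\psi_{i-1}$. So $\pi_{\kappa+1}\le\psi_{i-1}$, and $\ell_{i-1}\le0$.

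The last of these cuts is $\ell_0=\pi_{\kappa+1}$. Once all subfaces have been merged, we have $\pi_{2^{b'}}\ge\lambda\alpha-d_F$, so $F$ is raised to height $\lambda\alpha$.

*The schedule.* Visit the faces of depth $p$ in lexicographic order, one per round. Raise the face and merge it into its parent. If this completes the parent, merge the parent into its own parent, and continue in the same way. Between rounds we store the constant cut and at most one cut $\pi_\kappa$ for each depth $j<p$, so at most $s$ cuts in all.

In the last round the whole cube is raised to height $\lambda^p\beta$, and we derive this constant. Undoing the shift gives the cut $-(1-\lambda^p)\beta$. Each round uses at most $2^K+2(n-K)+p+2\le2^K+4n$ terms. ∎

*Remark 2.* The construction is given its target $\ell^*$. It bounds what the best sequence of cuts can achieve, and makes no claim about a method that cuts off successive LP optima. Theorem 1 applies to both.

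## 5 Consequences for two families of functions

**Corollary 1.** *Let $Q$ be given by (2), let $2\le s\le n^{1/4}$, and let $5n\le m\le2^{n-2}$. The least number $T$ of rounds in an $(s,m)$-derivation with $\mathrm{LB}(L_T)\ge1/2$ satisfies*
$$\log\log T=\frac{n-\log m}{s-1}+O(s^2\sqrt n\log n).$$
*If also $s\le n^{1/7}$ and $m\le2^{0.99n}$, the right-hand side is $(1+o(1))\frac{n-\log m}{s-1}$ as $n\to\infty$.*

*Proof.* The set $U=\{0,1\}^n$ is a hiding set at level 0. Lemma 1 gives $T\ge(2^n-1)/m>2$, and Theorem 1 with $\Delta=1$ and $\delta=1/2$ gives the lower bound.

For the upper bound, apply Theorem 2 with $\ell^*=1$, $M=2$, $\varepsilon=1/4$ and $K=\lfloor\log(m-4n)\rfloor\ge\log m-4$. It gives $\log\log T\le b+O(\log n)$. The last statement holds because $s^3\sqrt n\log n=o(n)$ when $s\le n^{1/7}$. ∎

For $s=1$, the bound in Theorem 1 does not involve $T$. This limits the iterated tilting suggested in [6].

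**Corollary 2.** *Let $Q$ be given by (2). Start with any cut implied by the relaxation and apply any number of $I$-sparse tiltings with $|I|\le K$, keeping only the latest cut. The fraction of the gap closed is at most $2^{1-2^{\,n-K-c_0\sqrt n\log n}}$.*

*Proof.* This is a $(1,2^K)$-derivation. If its bound is $\delta>0$, Theorem 1 gives $2^n\le2^{K+c_0\sqrt n\log n}\log(2/\delta)$. ∎

Large hiding sets also arise when many small blocks share one epigraph variable, as in single-cut Benders decomposition.

*Example 2 (Facility location).* Place a facility of unit cost at each vertex of $\nu=n/3$ disjoint triangles. Place a customer on each edge, who is served free by an open endpoint and otherwise at unit cost. On $R(X)=[0,1]^n$, the total cost is
$$Q(x)=\sum_{i=1}^nx_i+\sum_{\text{edges }ij}\max\{0,1-x_i-x_j\}.$$
The relaxation bound is $3\nu/2$ and the optimal value is $2\nu$.

Every point that uses the pattern $(1,1,0)$ or $(0,0,1)$ on each triangle is optimal. If two such points differ on $j$ triangles, their midpoint has value $2\nu-j/2$. By the Gilbert–Varshamov bound, there is a set $U$ of at least $2^{\nu/4}$ such points that pairwise differ on at least $\nu/5$ triangles.

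Apply Theorem 1 with $z=2\nu-\nu/10$, $\Delta=\nu/10$ and $\delta=1/2$. For $2\le s\le n^{1/7}$ and $m=2^{o(n)}$, closing 90% of the gap requires
$$\log\log T\ge(1-o(1))\,\frac n{12(s-1)}.$$

## 6 Conclusion

For the cropped cube epigraph and pools of between 2 and $n^{1/7}$ cuts, we have determined to first order how $\log\log T$ depends on the size of the pool and the number of disjunctive terms. Sparse tilting attains this rate, and no convex disjunctions on the binary variables improve it.

Two questions remain open. The first is whether the lower bound extends to pools of nearly linear size, for which Theorem 2 still holds. The second is whether a MILP with polynomially many rows can require doubly exponentially many rounds with a small pool when cuts may also involve the recourse variables.
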